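# On the step size of the generalized Weiszfeld algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Weiszfeld algorithm may diverge when costs grow faster than the square of the distance. The customary remedy is to shorten every step by a constant factor. We study costs satisfying $0<f'(d)\le df''(d)\le(\lambda-1)f'(d)$, where $\lambda\ge3$. We prove that a factor depending only on $\lambda$ gives convergence for all demand points, dimensions and starting points. As $\lambda\to\infty$, the largest such factor is $\lambda^{-\lambda}e^{O(\lambda)}$. For costs proportional to $d^\lambda$ it is $e^{-\Theta(\lambda)}$. In particular, for every sufficiently large $\lambda$, the factor $2/\lambda$ proposed by Chen in 1984 fails on a planar problem with five demand points. For costs proportional to $d^4$, Chen's factor always gives convergence, at a linear rate independent of the data.

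**Keywords** Location · Weber problem · Weiszfeld · Step size

## 1 Introduction

A facility is to be located at $X\in\mathbb R^m$ to serve demand points $A_1,\dots,A_n$, not all equal. The objective is to minimize

$$f(X)=\sum_{i=1}^n f_i(d_i(X)),\qquad d_i(X)=|X-A_i|,$$

where $|\cdot|$ is the Euclidean norm. Define

$$w_i(d)=\frac{f_i'(d)}d,\qquad W(X)=\sum_i w_i(d_i(X)),\qquad T(X)=\frac{\sum_i w_i(d_i(X))A_i}{W(X)}.$$

The generalized Weiszfeld algorithm (GWA) iterates $T$. For linear costs it is the procedure of Weiszfeld (1937), and for powers of the distance it is that of Cooper (1968).

Following Morris (1981), Drezner (2009) showed that the GWA is a descent method for increasing costs with $df_i''\le f_i'$. For the costs $d^\lambda$ this requires $\lambda\le2$. He also exhibited divergence for $\lambda\ge3$, reported failure in all his experiments with $\lambda=4$, and called for another approach to such problems.

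The simplest candidate is to fix a step size $0<\alpha\le1$ and iterate

$$X_{k+1}=S(X_k),\qquad S(X)=(1-\alpha)X+\alpha T(X)=X-\frac{\alpha}{W(X)}\nabla f(X). \tag{1}$$

Ostresh (1978) analyzed step sizes for linear costs. For powers, Chen (1984a, 1984b) proposed a factor depending on the exponent, $\alpha=2/\lambda$ in the plane, supported by approximate arguments and experiments. Üster and Love (2000) proposed step size factors for $\ell_p$ distances.

The global convergence results for large exponents that we know of use more than a fixed factor. They use a step depending on the spread of the data (Afsari et al. 2013), a line search (Adil et al. 2019), or modified weights (Storn 2026). To our knowledge, it has remained open whether any factor depending only on $\lambda$ guarantees convergence of (1).

We consider costs that are continuous for $d\ge0$, twice differentiable for $d>0$, and satisfy

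$$0<f_i'(d)\le df_i''(d)\le(\lambda-1)f_i'(d)\qquad(d>0). \tag{2}$$

Throughout, $\lambda\ge3$ and $\theta=\lambda-2$. Condition (2) reverses Drezner's inequality and bounds the rate of growth. It holds for every positive combination of powers between $2$ and $\lambda$. By *power costs* we mean $f_i(d)=\beta_id^\lambda/\lambda$ with $\beta_i>0$.

Call $\alpha$ *safe* for a class of costs if (1) converges to the optimum for every problem in the class, in every dimension and from every starting point. We prove the following, with absolute constants $C,c>0$.

| Costs | $\alpha$ is safe if | For large $\lambda$, $\alpha$ is not safe if |
|---|---|---|
| Satisfying (2) | $\alpha\le(100\,\theta)^{-\theta}$ | $\alpha\ge(C/\theta)^\theta$ |
| Power costs | $\alpha\le20^{-\theta}$ | $\alpha\ge e^{-c\theta}$ |

Both negative results hold already in the plane. Local analysis and one-dimensional examples cannot detect them, since in those settings every $\alpha<2/(\lambda-1)$ works. We also prove that $\alpha=1/2$ is safe for fourth powers.

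## 2 A convergence proof

Condition (2) says that $w_i$ is positive and non-decreasing for $d>0$, and that $w_i(d)/d^\theta$ is non-increasing. We define $w_i(0)$ by continuity. Then $W>0$ everywhere and $S$ is continuous. The function $f$ is strictly convex, and its minimizer $X^*$ is the only fixed point of $S$. Let $W^*=W(X^*)$.

An iteration from $X\ne X^*$ is called *exceptional* if $|S(X)-X^*|\ge|X-X^*|$. The first lemma is the usual estimate for a gradient step.

**Lemma 1** *If $\alpha(\theta+1)\bigl(1+W^*/W(X)\bigr)<2$, then the iteration from $X$ is not exceptional.*

*Proof* Away from the demand points, the eigenvalues of the Hessian of $f$ lie between $W$ and $(\theta+1)W$. On the segment from $X^*$ to $X$, each distance $d_i$ is largest at an endpoint, so $W\le W(X)+W^*$ there. Let $H$ be the average Hessian on the segment. Then

$$S(X)-X^*=\Bigl(I-\frac{\alpha H}{W(X)}\Bigr)(X-X^*), \tag{3}$$

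and this symmetric matrix has its eigenvalues in $(-1,1)$. □

For small $\alpha$, an exceptional iteration therefore starts at a point where $W$ is much smaller than $W^*$. We show that the existence of such a point makes $T$ nearly one-dimensional. In the next two lemmas the origin is arbitrary, and

$$\Phi(X)=\bigl(W(X)/W(0)\bigr)^{1/\theta},\qquad \Phi^*=\Phi(X^*).$$

We write $r_i=|A_i|$, $s_i=d_i(X)$ and $v_i=w_i^{1/\theta}$. The function $v_i$ is non-decreasing and $v_i(d)/d$ is non-increasing. Hence $v_i$ is subadditive, and

$$r_i\,|v_i(s_i)-v_i(r_i)|\le v_i(r_i)\,|s_i-r_i|\le v_i(r_i)\,|X|. \tag{4}$$

**Lemma 2** *If $\Phi(X)>1$, then*

$$T(X)=\Phi(X)^{-\theta}\,T(0)+E(X),\qquad |E(X)|\le\frac{|X|}{\Phi(X)-1}.$$

*Proof* The identity holds with $W(X)E(X)=\sum_i\bigl(w_i(s_i)-w_i(r_i)\bigr)A_i$. By (4), followed by the inequalities of Hölder and Minkowski,

$$\begin{aligned}
W(X)|E(X)|&\le\theta|X|\int_0^1\sum_i v_i(r_i)\bigl[\tau v_i(s_i)+(1-\tau)v_i(r_i)\bigr]^{\theta-1}d\tau\\
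&\le\theta|X|\,W(0)\int_0^1\bigl[\tau\Phi(X)+1-\tau\bigr]^{\theta-1}d\tau
=|X|\,\frac{W(X)-W(0)}{\Phi(X)-1}.\qquad\square
\end{aligned}$$

**Lemma 3** *If $|X|\ge|X^*|/2$, then $\Phi^*\le3+2\Phi(X)$.*

*Proof* We have $d_i(X^*)\le r_i+2|X|\le3r_i+2s_i$. Thus $v_i(d_i(X^*))\le3v_i(r_i)+2v_i(s_i)$. Apply Minkowski's inequality. □

**Theorem 1** *Suppose that either*

(a) *the costs satisfy (2) and $\alpha\le(100\,\theta)^{-\theta}$, or*

(b) *the costs are power costs and $\alpha\le20^{-\theta}$.*

*Then, from any starting point, at most one iteration is exceptional, and $X_k\to X^*$.*

*Proof* Suppose that the iteration from $X_0$ is exceptional. We show that no later one is. Place the origin at $X_0$, and let $\ell=|X^*|>0$ and $t=\alpha^{1/\theta}$.

Since $\alpha(\theta+1)\le(2t)^\theta\le1$, Lemma 1 gives $\Phi^*\ge1/(2t)$. Thus $\Phi^*\ge50$ in case (a) and $\Phi^*\ge10$ in case (b).

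By Lemma 3, $\Phi(X)\ge\Phi^*/3$ whenever $|X|\ge\ell/2$. Also, $\alpha(\theta+1)(1+3^\theta)\le(8t)^\theta<2$. By Lemma 1, no iteration from such a point is exceptional. In particular, iterates that enter the ball

$$\mathcal B=\{X:|X-X^*|\le\ell/2\}$$

stay in it and have no further exceptional iteration.

Lemma 2 at $X^*$ gives $|X^*-(\Phi^*)^{-\theta}T(0)|\le\ell/9$. Let $V=T(0)/|T(0)|$. The angle between $V$ and $X^*$ is at most $\arcsin(1/9)$, so $|X^*-\ell V|\le\ell/8$. We have $X_1=\delta V$ with $\delta=\alpha|T(0)|$, and

$$\ell\le\delta\le(t\Phi^*)^\theta\,\frac{\Phi^*}{\Phi^*-1}\,\ell. \tag{5}$$

The left inequality holds because an exceptional iteration has $\delta\ge2\langle X^*,V\rangle$. The right one follows from Lemma 2 at $X^*$.

Write $X_j=x_jV+Y_j$ with $Y_j\perp V$. If $x_j\ge\ell$ for all $j\ge1$, no later iteration is exceptional. Otherwise, take $k\ge1$ with $x_1,\dots,x_k\ge\ell>x_{k+1}$. It suffices to prove

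$$x_{k+1}\ge(1-2\alpha)\ell,\qquad |Y_{k+1}|\le\ell/4. \tag{6}$$

Indeed, (6) gives $|X_{k+1}-X^*|\le(2\alpha+\frac14+\frac18)\ell<\ell/2$, so $X_{k+1}\in\mathcal B$.

We have $Y_1=0$, and Lemma 2 gives, for $1\le j\le k$,

$$x_{j+1}\ge(1-\alpha)x_j-\alpha|E(X_j)|,\qquad |Y_{j+1}|\le(1-\alpha)|Y_j|+\alpha|E(X_j)|. \tag{7}$$

*Case (a).* The iterations from $X_1,\dots,X_k$ are not exceptional. Hence $|X_j|\le\delta+2\ell\le3\delta$ for $1\le j\le k+1$. Define

$$\varepsilon=\frac{5}{2\Phi^*},\qquad \psi(x)=2\varepsilon x\ln\frac{3e\delta}{x}.$$

The function $\psi$ increases on $(0,3\delta]$. For $\ell\le x\le3\delta$, (5) and the inequality $\ln z\le z/e$ give

$$\frac{\psi(x)}x\le2\varepsilon\theta\ln(9t\Phi^*)\le\frac{45\,\theta t}{e}<\frac14.$$

We prove $|Y_j|\le\psi(x_j)$ for $1\le j\le k+1$ by induction. Suppose it holds for some $j\le k$. Then $|X_j|\le1.04\,x_j$, and Lemmas 2 and 3 give

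$$|E(X_j)|\le\frac{2|X_j|}{\Phi^*-5}\le\varepsilon x_j.$$

Let $q=1-\alpha(1+\varepsilon)$, so that $q\ln(1/q)\ge q(1-q)\ge5\alpha/8$. By (7), $x_{j+1}\ge qx_j$ and

$$|Y_{j+1}|\le q\psi(x_j)+\tfrac54\alpha\varepsilon x_j\le q\psi(x_j)+2\varepsilon x_j\,q\ln(1/q)=\psi(qx_j)\le\psi(x_{j+1}).$$

This completes the induction. Now $x_{k+1}\ge q\ell$ and $|Y_{k+1}|\le\psi(\ell)$, which proves (6).

*Case (b).* Let $\rho=(W(0)/\sum_i\beta_i)^{1/\theta}$. By Minkowski's inequality, $\rho\,\Phi(X)$ differs from $|X|$ by at most $\rho$. Thus $\ell\ge9\rho$. For $|X|\ge\ell$, Lemma 2 gives

$$|E(X)|\le\frac{\rho|X|}{|X|-2\rho}\le\frac{9\rho}7\le\frac\ell7.$$

Now (6) follows from (7).

Thus every sequence of iterates has at most one exceptional iteration, so $|X_k-X^*|$ converges. Let $\bar X$ be an accumulation point. By continuity, all iterates of $\bar X$ are at the same distance from $X^*$. If $\bar X\ne X^*$, all these iterations are exceptional, which is impossible. □

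### 2.1 Comments

1. By (3), every $\alpha<2/(\lambda-1)$ gives convergence from starting points close enough to $X^*$.

2. No $\alpha>2/(\lambda-1)$ is safe. Take equal power costs at $\pm1$ on the line. Then $S(x)+x=(2-\alpha(\lambda-1))x+o(x)$ is negative for small $x>0$, while $S(1)+1=2-2\alpha\ge0$. Hence $S(x)=-x$ for some $x>0$, and by symmetry $S(-x)=x$.

3. For $\alpha<2/(\lambda-1)$, costs satisfying (2) admit no cycle of length two. Suppose $S$ exchanges $X\ne Y$. Let $r_i,s_i$ be their distances from $A_i$, and let $\delta=|X-Y|$. Computing $2\langle\nabla f(Y)-\nabla f(X),Y-X\rangle$ from (1), and also term by term, gives
$$\Bigl(\frac2\alpha-1\Bigr)\bigl(W(X)+W(Y)\bigr)\delta^2=\sum_i\bigl(w_i(s_i)-w_i(r_i)\bigr)(s_i^2-r_i^2).$$
Since $\tanh\theta z\le\theta\tanh z$ for $z\ge0$, condition (2) implies
$$\frac{|w_i(s)-w_i(r)|}{w_i(s)+w_i(r)}\le\theta\,\frac{|s-r|}{s+r}.$$
The sum is therefore at most $\theta(W(X)+W(Y))\delta^2$, a contradiction.

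4. If a continuous map of a compact interval into itself has no cycle of length two, then all its orbits converge (Coppel 1955). By Comment 3, every $\alpha<2/(\lambda-1)$ gives global convergence on the line.

## 3 On the necessity of very short steps

In the plane, an iterate can jump from a point where $W$ is small, spiral back, and return to that point from behind. Both constructions below use this mechanism. They also apply in higher dimensions, by embedding the plane.

### 3.1 General costs

A cycle is *attracting* if the iterates approach it from all points in some neighborhood of it.

**Lemma 4** *Let $Z_1,\dots,Z_N$ be distinct points, and put $Z_{N+1}=Z_1$. Suppose that positive numbers $w_{ik}$ satisfy*

$$Z_{k+1}=(1-\alpha)Z_k+\alpha\,\frac{\sum_iw_{ik}A_i}{\sum_iw_{ik}}.$$

*Suppose also that, whenever $d_i(Z_k)\le d_i(Z_l)$,*

$$w_{ik}\le w_{il}\qquad\text{and}\qquad w_{il}\,d_i(Z_k)^{\theta-1}\le w_{ik}\,d_i(Z_l)^{\theta-1}. \tag{8}$$

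*Then the points $Z_k$ form an attracting cycle for some infinitely differentiable costs satisfying (2).*

*Proof* Regard $\ln w_i$ as a function of $\ln d$, with a zero distance corresponding to $-\infty$. By (8), the slopes between the prescribed values lie in $[0,\theta-1]$. There is therefore a smooth interpolant with slope in $[0,\theta]$ that is constant near each prescribed argument and near $-\infty$. Set $f_i(d)=\int_0^d s\,w_i(s)\,ds$. Then $T$ is constant near each $Z_k$, so the derivative of $S$ there is $(1-\alpha)I$. □

**Theorem 2** *There is a constant $C$ such that the following holds for all sufficiently large $\lambda$. For every $\alpha$ with $(C/\theta)^\theta\le\alpha\le1$, some planar problem with infinitely differentiable costs satisfying (2) has an attracting cycle of length at least two.*

*Proof* For $\alpha>1/2$, take demand points $\pm1$ and the cycle $\pm1/4$ on a line. Assign weight $1$ to the distance $3/4$ and weight $z$ to the distance $5/4$, where $(z-1)/(z+1)=(2/\alpha-1)/4$. Then $5/3\le z\le7$, and Lemma 4 applies for $\theta\ge5$.

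Now let $\alpha\le1/2$, and identify the plane with $\mathbb C$.

*The data.* Let $p=\theta-3$ and $J=\lceil700\,\theta\rceil$. Define

$$B(s)=\begin{cases}1,&s\le4,\\ \bigl((s+4)/8\bigr)^p,&4\le s\le\theta,\\ B(\theta)\,s/\theta,&s\ge\theta.\end{cases}$$

For $0\le j\le J$, let $r_j=2^j\theta^2$ and $\varepsilon_j=4^{j-J}$. Set

$$Q=4^{-J}B(\theta),\qquad D=2^J\theta^3,\qquad P=1+4\sum_j\varepsilon_j<7.$$

Since $Q\ge4^{-J}(\theta/8)^{\theta-3}$, a large enough absolute constant $C$ ensures $\alpha Q\ge9D$. Hence there is $q\in[1,Q)$ with

$$\alpha\,\frac{Q-q}{P+q}=D. \tag{9}$$

The parameters $\kappa\in[0,1]$ and $\gamma\in[\theta,\theta^2]$ will be chosen below. When the facility is at $Z$, we assign weights to the demand points as follows.

- The point $Q$ has weight $1$.
- The point $-1$ has weight $u(|Z+1|)$, where $u(d)=\min\{Q,\max\{q,Q(d/\gamma)^p\}\}$.
- For each $j$ and each $v\in\{\pm1,\pm\mathrm i\}$, the point $r_jv$ has weight

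$$\varepsilon_j\bigl[1+(B(|Z|/r_j)-1)\,h_v(Z)\bigr],\qquad h_v(Z)=\frac{2+\kappa\langle\mathrm iZ/|Z|,v\rangle}3. \tag{10}$$

At $Z=0$ the weight (10) is understood to be $\varepsilon_j$. These last weights are not functions of distance alone. We first find a cycle for the assigned weights, and then verify (8).

Since $Q\gamma^{-p}\le1$, we have $u(1)=q$. By (9), the origin is mapped to $D$.

*Half a turn.* For $\rho=|Z|\ge\theta^2+1$, the contributions of $Q$ and $-1$ to the numerator of $T$ cancel. Write $B_j=B(\rho/r_j)$ and $m_j=\varepsilon_j(B_j-1)$. Summing (10) over $v$ gives

$$T(Z)=\mathrm i\,\omega Z,\qquad \omega=\frac{2\kappa\sum_jm_jr_j}{3\rho W},\qquad W=P+Q+\frac83\sum_jm_j.$$

Only indices with $r_j<\rho/4$ contribute. Thus $0\le\omega\le1/16$, and $\omega=0$ for $\rho\le4\theta^2$.

For $\theta^3\le\rho\le D$, choose $j$ with $\theta r_j\le\rho<2\theta r_j$. Then

$$\sum_{l<j}m_l\le\varepsilon_jB_j\le2m_j,\qquad P+Q\le2Q\le4m_j.$$

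It follows that $W\le12\sum_{l\ge j}m_l$, and hence $\omega\ge\kappa/(36\theta)$.

Each iteration multiplies $Z$ by $\zeta=1-\alpha+\mathrm i\alpha\omega$. We have $|\zeta|\ge1/2$, $\alpha/2\le\ln(1/|\zeta|)\le2\alpha$ and $\alpha\omega/2\le\arg\zeta\le2\alpha\omega$. Therefore

$$\frac\omega4\le\frac{\arg\zeta}{\ln(1/|\zeta|)}\le\frac14. \tag{11}$$

Start at $D$, and add the angles $\arg\zeta$ until $|Z|\le4\theta^2$. This sum does not depend on $\gamma$. It is continuous in $\kappa$, because the number of terms is bounded and $\omega$ vanishes at the stopping radius. It is $0$ for $\kappa=0$, and at least $J\ln2/(144\theta)>\pi$ for $\kappa=1$.

Choose $\kappa$ so that the sum is $\pi$. The iterates then reach a point $-\bar\rho$ with $2\theta^2<\bar\rho\le4\theta^2$.

*Closing the cycle.* While the subsequent iterates $-\rho$ are negative, they follow

$$\rho\ \mapsto\ (1-\alpha)\rho-\alpha\,\frac{Q-u}{P+u},\qquad u=u(|\rho-1|). \tag{12}$$

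Let $N(\gamma)$ be the number of iterations from $\bar\rho$ until $\rho\le0$. It is finite, since the fraction in (12) is nonnegative and is bounded away from zero for small $\rho$.

For $\gamma=\theta$, the fraction vanishes while $\rho\ge\theta+1$. Hence $N(\theta)\ge(\ln\theta)/(2\alpha)$.

For $\gamma=\theta^2$, at most $1+(\ln8)/\alpha$ iterations give $\rho\le\theta^2/2$. From then on $u\le\max\{q,2^{-p}Q\}$, so the fraction is at least $\min\{D/\alpha,(2^p-1)/8\}\ge\theta^2$. Hence $N(\theta^2)\le4/\alpha$.

For large $\theta$ these two values of $N$ differ. If the iterates landed exactly on $0$ for no value of $\gamma$, then $N$ would be locally constant. Some $\gamma$ therefore closes the cycle. Its points are distinct, because their moduli decrease from $D$ to $0$.

*Verification of (8).* The condition is immediate for the demand points $Q$ and $-1$. Consider $A=r_jv$.

Join consecutive points of the half turn by the arcs $Z\zeta^\tau$, $0\le\tau\le1$, and continue along the negative axis to $0$. Parametrize this curve by $s=|Z|/r_j$, and let a dot denote differentiation with respect to $\ln s$. By (11), $\dot Z=(1+\mathrm i\eta)Z$ with $|\eta|\le1/4$.

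Let $d=|Z-A|$. Then $d\dot d\ge|Z|^2-1.04\,r_j|Z|$, so $d$ increases for $s\ge2$. Also, $d\le3r_j$ for $s\le2$, and $d\ge3r_j$ at $s=4$. Thus on the part $s\le4$, where the weight is constant, $d$ is largest at $s=4$.

For $s\ge4$,

$$\frac{\dot d}d=1+\operatorname{Re}\frac{(1+\mathrm i\eta)A}{Z-A}\ge1-\frac2s\ge\frac12,\qquad 1\le\frac{\dot B}B\le p\Bigl(1-\frac2s\Bigr).$$

Moreover, $|\dot h_v|\le h_v\le1$. The weight $w$ in (10) consequently satisfies

$$0\le\frac{\dot w}w\le\frac{\dot B}B+1\le(p+2)\Bigl(1-\frac2s\Bigr)\le(\theta-1)\frac{\dot d}d.$$

Integration gives (8), and Lemma 4 completes the proof. □

### 3.2 Power costs

For power costs, the usual starting point is the center of gravity $\sum_i\beta_iA_i/\sum_i\beta_i$.

**Theorem 3** *There are constants $c,\alpha_0>0$ such that the following holds for all sufficiently large $\lambda$. For every $\alpha$ with $e^{-c\theta}\le\alpha\le\alpha_0$, there is a planar problem with power costs and five demand points whose iterates, started at the center of gravity, form a cycle of length at least two.*

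*Proof* We describe a continuous path, show that the iterates follow it, and close the cycle by a fixed point argument. Coordinates are written $X=(x_1,x_2)$ and $Y=(y_1,y_2)$.

*The path.* Let $P_1=(0,0)$, $P_2=(2,2)$ and $P_3=(1,4)$. Let $U_1,U_2,U_3,V$ be the unit vectors in the directions

$$(1,0),\qquad(1,1),\qquad(-1,2),\qquad(-4,-1).$$

Each makes an acute angle with the next. For a large $M$ and $i=1,2,3$, put

$$A_i=P_i+M^iU_i,\qquad \varphi_i(X)=|X-A_i|/M^i,\qquad \varphi=\max_i\varphi_i.$$

We work in the disc $|X|\le30$. There $M^i(\varphi_i-1)\to\langle U_i,P_i-X\rangle$ as $M\to\infty$, together with first derivatives. In this limit, $\varphi_1$ is largest where $x_1<0$. Where $x_1>0$, the largest is $\varphi_2$ if $x_1+x_2<4$, and $\varphi_3$ if $x_1+x_2>4$.

The function $h(X)=x_1-4x_2+15$ is constant in the direction $V$, and $h(P_3)=0$. Consider the parallelogram

$$\mathcal Y=\{Y:|y_2|\le1,\ |h(Y)|\le1\}.$$

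Starting from $Y\in\mathcal Y$, move with velocity $A_i-X$ while $\varphi_i$ is largest. Stop when $\varphi=1$, at a point denoted by $G(Y)$. As $M\to\infty$, this path tends uniformly to the polygon with vertices

$$Y,\qquad(0,\,y_2),\qquad\Bigl(2-\frac{y_2}2,\ 2+\frac{y_2}2\Bigr),\qquad\Bigl(1-\frac{y_2}5,\ 4-\frac{y_2}{10}\Bigr).$$

At the last vertex, $h=y_2/5$. At each of the two switches, both adjacent velocities cross the switching curve transversally in the same direction, because $\langle U_i,U_{i+1}\rangle>0$.

Along the path, $\varphi$ is proportional to $e^{-t}$. The arrival time is therefore $t(Y)=\ln\varphi_1(Y)$, and $Mt(Y)\to-y_1$. Fix $M\ge300$ so large that:

- $|G(Y)-P_3|<1/3$ and $|h(G(Y))|<1/2$ for all $Y\in\mathcal Y$.
- $Mt(Y)<13$ on the side $y_2=1$, and $Mt(Y)>17$ on the side $y_2=-1$.
- On the closed disc $\mathcal D$ of radius $1/2$ about $P_3$, $\varphi_3$ is strictly largest and $\langle V,A_3-X\rangle>0$.

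*The problem.* Let $\eta>0$ be a small constant depending only on $M$, and put $c=\frac12\ln(1+\eta/2)$. Define

$$\beta_i=M^{-i\theta}\quad(i\le3),\qquad A_4=e^\theta V,\qquad \beta_4=\frac{e^{-\theta(\theta+1)}}{\alpha},\qquad \beta_5=\Bigl(\frac2M\Bigr)^\theta.$$

For $Y\in\mathcal Y$, let $A_5=Y+\sum_{i\le4}(\beta_i/\beta_5)(Y-A_i)$. Then $Y$ is the center of gravity. Denote the resulting map (1) by $S_Y$.

Below, $o(\cdot)$ refers to $\theta\to\infty$ and $\alpha\to0$ subject to $\alpha\ge e^{-c\theta}$. It is uniform in $X$ and $Y$. Constants in $O(\cdot)$ depend only on $M$.

We have $A_5=Y+o(1)$. For $|X|\le30$, the first three weights are $\varphi_i^\theta$, and the other two satisfy

$$w_5\le2^{-\theta},\qquad w_4\le2e^{-\theta}/\alpha,\qquad \alpha w_4\,(A_4-X)=V+O(\theta e^{-\theta}).$$

Thus, wherever $\varphi\ge1-\eta$, we have $\varphi^\theta\le W\le4\varphi^\theta$ and

$$S_Y(X)=X+\alpha\left[\frac{\sum_{i\le3}\varphi_i^\theta\,(A_i-X)}{\sum_{i\le3}\varphi_i^\theta}+o(1)\right]+\frac{V}{W(X)}. \tag{13}$$

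The last term is $o(\alpha)$ where $\varphi\ge1+\eta/2$. Its length tends to infinity where $\varphi=1-\eta$.

*Following the path.* Start at $Y$, assign time $\alpha k$ to the $k$th iterate, and interpolate linearly. While $\varphi\ge1+\eta/2$, these polygons are uniformly Lipschitz. By (13), the velocity of any limit curve is almost everywhere a convex combination of those $A_i-X$ for which $\varphi_i$ is largest. By transversality, the only such curve is the path described above.

Consequently, the iterates first enter $\{\varphi\le1+\eta\}$ at time $t(Y)+O(\eta)$, and at distance $O(\eta)$ from $G(Y)$.

Stop the polygon permanently when it first meets

$$\Gamma=\{X\in\mathcal D:\varphi_3(X)=1-\eta\}.$$

Between entry and stopping, (13) shows that each step is a positive combination of $A_3-X+o(1)$ and $V$. Its length is at least a constant times $\alpha$. Along it, $\varphi_3$ decreases at a rate per unit length that is bounded below. The stopped polygon therefore reaches $\Gamma$ transversally, after a further distance $O(\eta)$ and a further time $O(\eta)$.

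Let $N=\lfloor15/(M\alpha)\rfloor$, and let $Z(Y)$ be the position of the stopped polygon after $N$ steps. By transversality, $Z$ is continuous. For $\eta$ small, it has these properties:

- $Z(Y)=S_Y^N(Y)$, unless $Z(Y)\in\Gamma$.
- On the side $y_2=1$, $Z(Y)\in\Gamma$.
- On the side $y_2=-1$, $\varphi(Z(Y))>1+\eta$.

*Closing the cycle.* Let $\chi\in[0,1]$ be a continuous function of $\varphi(Z(Y))$ that equals $1$ for $\varphi\le1+\eta/2$ and $0$ for $\varphi\ge1+\eta$. Define

$$F(Y)=\chi\,S_Y(Z(Y))+(1-\chi)P_3.$$

If $\chi>0$, then $Z(Y)=G(Y)+O(\eta)$. The last term of (13) does not change $h$. Hence $|h(F(Y))|<1$ throughout $\mathcal Y$.

Let $F_2$ be the second coordinate of $F$. If $\chi=0$, then $F_2=4$. If $0<\chi<1$, the step from $Z(Y)$ is $O(\alpha)$, so $F_2>3$. If $Z(Y)\in\Gamma$, the step is arbitrarily long in the direction $V$, so $F_2<-1$.

Thus $h(F(Y))-h(Y)$ has opposite signs on the sides $h=\pm1$, and $F_2(Y)-y_2$ has opposite signs on the sides $y_2=\pm1$. By the Poincaré–Miranda theorem, two such continuous functions have a common zero. So $F(Y)=Y$ for some $Y\in\mathcal Y$.

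At this point $|F_2|\le1$, which forces $\chi=1$ and $Z(Y)\notin\Gamma$. Hence $S_Y^{N+1}(Y)=Y$. The cycle visits the disjoint sets $\mathcal Y$ and $\mathcal D$, so it is not a fixed point. □

**Corollary 1** *For all sufficiently large $\lambda$, no $\alpha\ge e^{-c\theta}$ is safe for power costs. In particular, Chen's step size $2/\lambda$ is not safe.*

*Proof* Use Theorem 3 for $\alpha\le\alpha_0$, and Comment 2 for $\alpha>\alpha_0$. □

## 4 An example: the fourth power

Theorem 1 is conservative for moderate exponents. For $\lambda=4$, where the GWA failed in Drezner's experiments, halving the step is enough.

Let $f_i(d)=\beta_id^4/4$ and $\alpha=1/2$. By translation and scaling, we may assume

$$\sum_i\beta_i=1,\qquad\sum_i\beta_iA_i=0,\qquad\sum_i\beta_i|A_i|^2=1.$$

Choose orthonormal coordinates in which $\Sigma=\sum_i\beta_iA_iA_i^{\mathsf T}$ is diagonal, with entries $\sigma_j\in[0,1]$. Let $b=\sum_i\beta_i|A_i|^2A_i$. Then

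$$W=1+|X|^2,\qquad \nabla f=WX+2\Sigma X-b,\qquad S(X)=\frac X2+\frac{b-2\Sigma X}{2W}. \tag{14}$$

Let $\mathcal K$ consist of the points with coordinates $x_j=p_jb_j$, where for some number $p$

$$0\le p_j\le p\le(1+2\sigma_j)p_j\le2-p\qquad\text{for all }j. \tag{15}$$

This set contains the origin. Condition (15) implies $(1+\sigma_j)p_j\le1$. Hence $\mathcal K$ is bounded and $2\sigma_jp_j\le1$.

**Lemma 5** *For any number $W\ge1$, condition (15) is preserved by the update*

$$p_j'=\frac{p_j}2+\frac{1-2\sigma_jp_j}{2W},\qquad p'=\frac p2+\frac1{2W}.$$

*In particular, $S(\mathcal K)\subset\mathcal K$.*

*Proof* Clearly $0\le p_j'\le p'$. The remaining inequalities in (15) say that $s=(1+2\sigma_j)p_j-p$ lies in $[0,2(1-p)]$. Its new value is

$$s'=\Bigl(1-\frac{\sigma_j}W\Bigr)\frac s2+\frac{\sigma_j}W\Bigl(1-p-\frac s2\Bigr).$$

This lies in $[0,1-p]$, and $1-p\le2(1-p')$. □

**Lemma 6** *If $X\in\mathcal K$, then $W(S(X))\ge0.67\,W^*$.*

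*Proof* If $X^*=0$, then $W^*=1$ and the claim is immediate. Otherwise, let a bar denote averaging over $j$ with weights proportional to $(x_j^*)^2$.

By (14), $x_j=r_jx_j^*$ with $r_j=p_j(W^*+2\sigma_j)$. By (15), all the $r_j$ lie in $[R,3R]$, where $R=p(W^*+2)/3$. Hence

$$\rho^2:=\overline{r^2}\le4R\bar r-3R^2\le\tfrac43\bar r^{\,2}.$$

Put $\nu=1/W^*$ and $\omega=W(X)/W^*=\nu+(1-\nu)\rho^2$. Let $a$ be the average of the corresponding ratios for $S(X)$. By (14),

$$2a=\bar r+\tau\ge\frac{\sqrt3}2\rho+\tau,\qquad \tau=\frac{1-2\nu\,\overline{\sigma(r-1)}}{\omega}.$$

We have $\tau\ge0$, because $2\sigma_jp_j\le1$. We also have $\tau\ge(1-\nu\rho^2/2)/\omega$, because $\sigma_j(r_j-1)\le r_j^2/4$.

If $\rho\ge1$, then $\omega\le\rho^2$, and

$$2a\ge\frac{\sqrt3}2\rho+\frac1{\rho^2}-\frac\nu2\ge3\Bigl(\frac3{16}\Bigr)^{1/3}-\frac\nu2\ge1.7-\frac\nu2.$$

If $\rho\le1$, then $\omega\le1$, and

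$$\tau\ge\frac1{\omega(1+\nu\rho^2)}\ge2-\omega-\nu\rho^2=2-\nu-\rho^2.$$

In this case $2a\ge1+\sqrt3/2-\nu\ge1.86-\nu$.

In both cases $2(1-\nu)(1-a)\le0.33$. Therefore

$$\frac{W(S(X))}{W^*}\ge\nu+(1-\nu)a^2\ge1-2(1-\nu)(1-a)\ge0.67.\qquad\square$$

**Theorem 4** *For power costs with $\lambda=4$, the step size $\alpha=1/2$ is safe. If $X_0$ is the center of gravity, then*

$$|X_{k+1}-X^*|\le\tfrac78\,|X_k-X^*|\qquad\text{for all }k\ge1.$$

*From any other starting point, the same inequality holds for all sufficiently large $k$.*

*Proof* Let $\bar W=(W(X)+W^*)/2$ and $Z=(X+X^*)/2$. By (14), identity (3) holds with

$$H=\bar WI+2\Sigma+2ZZ^{\mathsf T}.$$

Since $1+|Z|^2\le\bar W$, the eigenvalues of $H$ lie in $[\bar W,3\bar W]$. If $W(X)\ge\frac23W^*$, those of $I-H/(2W(X))$ lie in $[-\frac78,\frac34]$.

If $X_0=0$, Lemmas 5 and 6 give $W(X_k)\ge\frac23W^*$ for all $k\ge1$.

For a general $X_0$, apply the updates of Lemma 5 with $W=W(X_k)$, starting from $p_j=p=0$. This produces points $\hat X_k\in\mathcal K$. At each iteration, coordinate $j$ of $X_k-\hat X_k$ is multiplied by $\frac12-\sigma_j/W(X_k)$. Hence $|X_k-\hat X_k|\le2^{-k}|X_0|$. Since $0.67>\frac23$, Lemma 6 and uniform continuity give $W(X_k)\ge\frac23W^*$ for all large $k$. □

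## 5 Summary

For costs satisfying (2), shortening the step by a factor that depends only on $\lambda$ makes the generalized Weiszfeld algorithm globally convergent. We established the following.

1. The largest safe factor is $\lambda^{-\lambda}e^{O(\lambda)}$ for the whole class, and $e^{-\Theta(\lambda)}$ for power costs. With the factors of Theorem 1, the distance to the optimum decreases in every iteration, with at most one exception.
2. The threshold $2/(\lambda-1)$ governs local convergence and convergence on the line. For large $\lambda$, neither it nor Chen's factor $2/\lambda$ guarantees convergence in the plane.
3. For fourth powers, Chen's factor gives linear convergence with ratio at most $7/8$, in every dimension.

The constants have not been optimized. We have not determined the base of the exponential for power costs, or the smallest exponent at which Chen's factor fails. The cycles of Theorem 2 are attracting, but we have not shown this for those of Theorem 3.

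## References

Adil, D., Peng, R., & Sachdeva, S. (2019). Fast, provably convergent IRLS algorithm for $p$-norm linear regression. *Advances in Neural Information Processing Systems*, *32*.

Afsari, B., Tron, R., & Vidal, R. (2013). On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM Journal on Control and Optimization*, *51*, 2230–2260.

Chen, R. (1984a). Location problems with costs being sums of powers of Euclidean distances. *Computers & Operations Research*, *11*, 285–294.

Chen, R. (1984b). Solution of location problems with radial cost functions. *Computers & Mathematics with Applications*, *10*, 87–94.

Cooper, L. (1968). An extension of the generalized Weber problem. *Journal of Regional Science*, *8*, 181–197.

Coppel, W. A. (1955). The solution of equations by iteration. *Proceedings of the Cambridge Philosophical Society*, *51*, 41–43.

Drezner, Z. (2009). On the convergence of the generalized Weiszfeld algorithm. *Annals of Operations Research*, *167*, 327–336.

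Morris, J. G. (1981). Convergence of the Weiszfeld algorithm for Weber problems using a generalized distance function. *Operations Research*, *29*, 37–48.

Ostresh, L. M., Jr. (1978). On the convergence of a class of iterative methods for solving the Weber location problem. *Operations Research*, *26*, 597–609.

Storn, J. (2026). The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061.

Üster, H., & Love, R. F. (2000). The convergence of the Weiszfeld algorithm. *Computers & Mathematics with Applications*, *40*, 443–451.

Weiszfeld, E. (1937). Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. *Tôhoku Mathematical Journal*, *43*, 355–386.
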